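# A Short Proof of Posterior Propriety for Bayesian Adaptive Thin-Plate Splines

Claude

*Autonomous unpublished manuscript*

The Bayesian adaptive thin-plate spline of Yue and Speckman (2010) has improper priors on the surface and on the error precision. Their theorem gives a proper posterior when the prior on the two smoothing parameters is proper and, if the residual sum of squares vanishes, satisfies a negative moment condition. We give a short, self-contained proof based on error contrasts and a gamma integral. When the residual sum of squares vanishes, we assume that the data are not constant and, as in the original description, that no grid point is observed twice. Neither restriction can be dropped from the theorem.

**Key Words:** Error contrasts; Gaussian Markov random field; Improper prior; Noncentered parameterization.

## 1. INTRODUCTION

Intrinsic Gaussian Markov random fields (GMRFs) are standard priors for spatial smoothing (Rue and Held 2005). They are improper, and they are often combined with an improper prior on the error variance. The existence of the posterior then has to be proved, because a Gibbs sampler can run without visible trouble when there is no posterior to sample (Hobert and Casella 1996).

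Consider observations on a lattice,

$$\mathbf y=\mathbf D\mathbf z+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim \mathrm N_N(\mathbf 0,\tau^{-1}\mathbf I_N),\tag{1.1}$$

where $\mathbf z$ holds the values of a surface at $n$ grid points and row $i$ of $\mathbf D$ is the indicator of the point where $y_i$ is observed. Yue and Speckman (2010) gave $\mathbf z$ a GMRF prior whose local log precisions $\boldsymbol\gamma$ follow a second GMRF. Their Theorem 1 provides sufficient conditions for a proper posterior under $[\tau]\propto1/\tau$. The difficulty is that the prior precision of $\boldsymbol\gamma$ is proportional to $\tau$, so $\tau$ cannot be integrated out first to leave a nonadaptive problem.

In this article, we reprove that theorem by writing $\boldsymbol\gamma=\eta^{-1/2}\mathbf g$, where $\eta$ is the precision of $\boldsymbol\gamma$ and $\mathbf g$ has a fixed distribution. For $\eta<1$, we bound a normal density by its maximum, which produces exactly the moments in the theorem. For $\eta\ge1$, the covariance matrix of the error contrasts lies within a factor of order $e^{\|\mathbf g\|}$ of a multiple of the identity, and the integral over $\tau$ is bounded by a gamma integral free of the smoothing parameters. No earlier propriety result is used.

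Propriety for nonadaptive smoothing priors was studied by Speckman and Sun (2003) and Sun and Speckman (2008), and for one-dimensional adaptive priors by Yue, Speckman, and Sun (2012). Mascaretti and Kowal (2026) treated locally varying log variances on a graph, with complete data and a proper prior on the error variance. The only earlier proof of the present theorem that we know of is in the online supplement to Yue and Speckman (2010). We have not had access to that supplement or to the proofs of Yue, Speckman, and Sun (2012). We therefore make no line-by-line comparison, and individual steps may coincide with theirs.

The tools are familiar. The reduction to error contrasts is that of Harville (1974); see Muré (2021) for its use in a propriety proof. The rescaling of $\boldsymbol\gamma$ is a noncentered parameterization (Papaspiliopoulos, Roberts, and Sköld 2007). Removing the error precision by a gamma integral is routine in nonadaptive models (e.g., White, Sun, and Speckman 2019).

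Section 2 describes the model and states the theorem, and Section 3 contains the proof. Section 4, which the proof does not need, examines the degenerate datasets that the theorem leaves out.

## 2. THE ADAPTIVE MODEL AND ITS POSTERIOR

### 2.1 NONSTATIONARY GMRF PRIORS

Write $s\sim s'$ for nearest neighbors in the lattice. The boundary-corrected difference matrix $\mathbf B$ of Yue and Speckman (2010) is the $(n-1)\times n$ matrix with

$$(\mathbf B\mathbf z)_s=\sum_{s':\,s'\sim s}(z_{s'}-z_s),\tag{2.1}$$

where $s$ runs over all grid points except one corner.

**Fact 1.** *The null space of $\mathbf B$ is spanned by $\mathbf 1$, so $\mathbf B$ has full row rank.*

**Proof:** Clearly $\mathbf B\mathbf 1=\mathbf 0$. The sums in (2.1), taken at all $n$ points, add to zero. Hence if $\mathbf B\mathbf z=\mathbf 0$, the sum at the corner vanishes too. Multiplying by $z_s$ and adding over $s$ gives $\sum_{s\sim s'}(z_s-z_{s'})^2=0$, so $\mathbf z$ is constant. □

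For $\boldsymbol\gamma\in\mathbb R^{n-1}$, let $\boldsymbol\Lambda=\operatorname{diag}(e^{\gamma_s})$ and $\mathbf A_{\boldsymbol\gamma}=\mathbf B'\boldsymbol\Lambda\mathbf B$. Given smoothing parameters $\xi_1,\xi_2>0$, put

$$\delta=\tau\xi_1,\qquad \eta=\tau\xi_1\xi_2 .$$

The priors are

$$[\mathbf z\mid\tau,\xi_1,\boldsymbol\gamma]\propto\delta^{(n-1)/2}|\mathbf A_{\boldsymbol\gamma}|_+^{1/2}\exp\Big(-\frac\delta2\mathbf z'\mathbf A_{\boldsymbol\gamma}\mathbf z\Big),\tag{2.2}$$

$$[\boldsymbol\gamma\mid\tau,\xi_1,\xi_2]\propto\eta^{(n-2)/2}\exp\Big(-\frac\eta2\boldsymbol\gamma'\mathbf M\boldsymbol\gamma\Big)I_{(\mathbf 1'\boldsymbol\gamma=0)}.\tag{2.3}$$

Here $|\cdot|_+$ is the product of the nonzero eigenvalues, and (2.3) is a density on the hyperplane $\mathbf 1'\boldsymbol\gamma=0$. As specified at equation (2.17) of Yue and Speckman (2010), $\mathbf M$ is a fixed positive semidefinite matrix with null space spanned by $\mathbf 1$. Nothing else about $\mathbf M$ is needed.

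### 2.2 POSTERIOR PROPRIETY

Let $\mathbf W=\mathbf D'\mathbf D$. Let $\mathbf e$ be the residual from projecting $\mathbf y$ onto the range of $\mathbf D$, and let $\mathrm{SSE}=\mathbf e'\mathbf e$. Yue and Speckman distinguish three situations:

Case 1: $\mathrm{SSE}>0$.

Case 2: $\mathrm{SSE}=0$ and $\mathbf W=\mathbf I_N$, that is, every grid point is observed exactly once.

Case 3: $\mathrm{SSE}=0$, every grid point is observed at most once, and some are not observed.

**Theorem 1** (Yue and Speckman 2010). *In model (1.1), take the priors (2.2), (2.3), and $[\tau]\propto1/\tau$, and let $[\xi_1,\xi_2]$ be any proper joint prior. Suppose that $\mathbf y$ is not a constant vector. Then the joint posterior of $(\mathbf z,\tau,\xi_1,\xi_2,\boldsymbol\gamma)$ is proper*

*in Case 1, with no further condition;*

*in Case 2, if $E\,\xi_2^{-(N-1)/2}<\infty$;*

*in Case 3, if $E(\xi_1\xi_2)^{-(N-1)/2}<\infty$.*

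The original statement does not mention constant data. They cannot occur in Case 1. In Cases 2 and 3 they must be excluded, because they make the posterior improper for every prior $[\xi_1,\xi_2]$ (Fact 3).

## 3. PROOF OF THE THEOREM

### 3.1 REDUCTION TO ERROR CONTRASTS

Put $p=N-1$. Let $\mathbf C$ be a $p\times N$ matrix whose rows are an orthonormal basis of $\mathbf 1^\perp$, let $\mathbf B^+=\mathbf B'(\mathbf B\mathbf B')^{-1}$, and define

$$\mathbf w=\mathbf C\mathbf y,\qquad \mathbf K=\mathbf C\mathbf D\mathbf B^+,\qquad \mathbf V=\tau^{-1}\mathbf I+\delta^{-1}\mathbf K\boldsymbol\Lambda^{-1}\mathbf K'.$$

Nonconstant data have $p\ge1$ and $\mathbf w\ne\mathbf 0$. Inequalities between symmetric matrices refer to their quadratic forms.

**Fact 2.** *Up to a positive factor free of all parameters, $\int[\mathbf y\mid\mathbf z,\tau][\mathbf z\mid\tau,\xi_1,\boldsymbol\gamma]\,d\mathbf z$ equals*

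$$L=|\mathbf V|^{-1/2}\exp\big(-\tfrac12\mathbf w'\mathbf V^{-1}\mathbf w\big).$$

**Proof:** By Fact 1, $\mathbf z=\mu\mathbf 1+\mathbf B^+\mathbf x$ is an invertible linear change of variables, with $\mathbf x=\mathbf B\mathbf z$. Since $|\mathbf A_{\boldsymbol\gamma}|_+=|\boldsymbol\Lambda||\mathbf B\mathbf B'|$, prior (2.2) is a fixed multiple of Lebesgue measure for $\mu$ times the $\mathrm N_{n-1}(\mathbf 0,\delta^{-1}\boldsymbol\Lambda^{-1})$ distribution for $\mathbf x$. Because $\mathbf D\mathbf 1=\mathbf 1$, the likelihood is the product of two normal densities. The first, for $N^{-1/2}\mathbf 1'\mathbf y$, integrates over $\mu$ to $N^{-1/2}$. The second is the $\mathrm N_p(\mathbf K\mathbf x,\tau^{-1}\mathbf I)$ density of $\mathbf w$, and its average over $\mathbf x$ is the $\mathrm N_p(\mathbf 0,\mathbf V)$ density. □

Under (2.3), $\boldsymbol\gamma=\eta^{-1/2}\mathbf g$, where $\mathbf g$ is a Gaussian vector with $\mathbf 1'\mathbf g=0$ whose distribution depends only on $\mathbf M$. Make this substitution in $L$. By Tonelli's theorem, the posterior is proper exactly when

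$$m(\xi_1,\xi_2)=E_{\mathbf g}\int_0^\infty L\,\frac{d\tau}{\tau}\tag{3.1}$$

has finite prior mean. We bound $m$ for fixed $(\xi_1,\xi_2)$, using

$$\int_0^\infty t^{p/2}e^{-at/2}\,\frac{dt}t=c_p\,a^{-p/2},\qquad a>0,\quad c_p=2^{p/2}\Gamma(p/2).\tag{3.2}$$

Note that $\mathbf V\ge\tau^{-1}\mathbf I$, so in every case

$$L\le|\mathbf V|^{-1/2}\le\tau^{p/2}.\tag{3.3}$$

### 3.2 CASE 1

The residual satisfies $\mathbf D'\mathbf e=\mathbf 0$. Hence $\mathbf 1'\mathbf e=0$ and $\mathbf C'\mathbf C\mathbf e=\mathbf e$. For $\mathbf v=\mathbf C\mathbf e$, it follows that $\mathbf K'\mathbf v=\mathbf 0$ and $\mathbf v'\mathbf v=\mathbf v'\mathbf w=\mathrm{SSE}$. The Cauchy–Schwarz inequality gives

$$\mathbf w'\mathbf V^{-1}\mathbf w\ge\frac{(\mathbf v'\mathbf w)^2}{\mathbf v'\mathbf V\mathbf v}=\tau\,\mathrm{SSE}.$$

Thus $L\le\tau^{p/2}e^{-\tau\,\mathrm{SSE}/2}$, and $m\le c_p\,\mathrm{SSE}^{-p/2}$ by (3.2). This constant has finite mean under any proper prior.

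### 3.3 CASES 2 AND 3

No grid point is observed twice, so $\mathbf D$ maps onto $\mathbb R^N$ and $\mathbf C\mathbf D$ maps onto $\mathbb R^p$. Since $\mathbf C\mathbf D(\mu\mathbf 1+\mathbf B^+\mathbf x)=\mathbf K\mathbf x$, the matrix $\mathbf K$ also maps onto $\mathbb R^p$. Fix $\kappa\ge1$ with $\kappa^{-1}\mathbf I\le\mathbf K\mathbf K'\le\kappa\mathbf I$. Write $m=m_0+m_1$, where $m_0$ and $m_1$ are the contributions to (3.1) from $\eta<1$ and $\eta\ge1$.

*The range $\eta<1$.* In Case 3, (3.3) gives $L\le\{\eta/(\xi_1\xi_2)\}^{p/2}$. In Case 2, $\mathbf K$ is square and $|\boldsymbol\Lambda|=e^{\mathbf 1'\boldsymbol\gamma}=1$, so

$$|\mathbf V|\ge|\delta^{-1}\mathbf K\boldsymbol\Lambda^{-1}\mathbf K'|=\delta^{-p}|\mathbf K\mathbf K'|\ge(\kappa\delta)^{-p},$$

and $L\le(\kappa\eta/\xi_2)^{p/2}$. Because $d\tau/\tau=d\eta/\eta$, integrating over $0<\eta<1$ yields

$$m_0\le\frac2p\Big(\frac{\kappa}{\xi_2}\Big)^{p/2}\ \text{ in Case 2},\qquad m_0\le\frac2p(\xi_1\xi_2)^{-p/2}\ \text{ in Case 3}.\tag{3.4}$$

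These bounds have finite prior means by assumption.

*The range $\eta\ge1$.* Here $|\gamma_s|\le\|\mathbf g\|$ for every $s$. With $R=\kappa e^{\|\mathbf g\|}\ge1$, we therefore have $R^{-1}\mathbf I\le\mathbf K\boldsymbol\Lambda^{-1}\mathbf K'\le R\,\mathbf I$. Define $t$ by $t^{-1}=\tau^{-1}+\delta^{-1}$. Then

$$\frac1{Rt}\,\mathbf I\le\mathbf V\le\frac Rt\,\mathbf I,\qquad\text{so}\qquad L\le(Rt)^{p/2}\exp\Big(-\frac{t\|\mathbf w\|^2}{2R}\Big).\tag{3.5}$$

Now $t=\tau\xi_1/(1+\xi_1)$, so $d\tau/\tau=dt/t$, and $R$ does not depend on $\tau$. Integrating the bound over all $t>0$ by (3.2) gives

$$m_1\le c_p\,\|\mathbf w\|^{-p}\,E_{\mathbf g}R^{p}.$$

The right side does not involve $(\xi_1,\xi_2)$, and it is finite because $\mathbf g$ is Gaussian. Hence $m$ has finite prior mean, and Theorem 1 is proved. □

## 4. DEGENERATE DATA

Two kinds of data with $\mathrm{SSE}=0$ fall outside Theorem 1, and both have probability zero under (1.1) when $N\ge2$. One is a constant vector. The other has replicates that agree exactly at every grid point. Yue and Speckman's formal condition for Case 3 ($\mathrm{SSE}=0$ and $\mathbf W$ positive semidefinite) would admit such replicates, but their accompanying description rules them out. The next fact shows that both exclusions are needed.

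**Fact 3.** *Take the priors of Theorem 1, and suppose that $\mathrm{SSE}=0$.*

*(a) If $\mathbf y$ is constant, the posterior is improper for every prior $[\xi_1,\xi_2]$.*

*(b) If $\mathbf y$ is not constant and some grid point is observed more than once, then a proper prior with $E(\xi_1\xi_2)^{-(N-1)/2}<\infty$ gives a proper posterior when $\xi_1$ and $\xi_2$ are independent. Without independence, it need not.*

**Proof:** Let $r$ be the number of observed grid points. The range of $\mathbf K$ equals that of $\mathbf C\mathbf D$. It has dimension $r-1$, and it contains $\mathbf w$ because $\mathrm{SSE}=0$. On its orthogonal complement, which has dimension $N-r$, $\mathbf V$ acts as $\tau^{-1}\mathbf I$. On the range itself, the matrix inequalities in (3.5) hold for $\eta\ge1$, with $\kappa\ge1$ now chosen from the nonzero eigenvalues of $\mathbf K\mathbf K'$. Put $h=(1+1/\xi_1)^{(N-r)/2}$. Since $\tau=t(1+1/\xi_1)$, for $\eta\ge1$ we obtain

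$$h\,R^{-p/2}t^{p/2}e^{-Rt\|\mathbf w\|^2/2}\le L\le h\,R^{p/2}t^{p/2}e^{-t\|\mathbf w\|^2/(2R)}.\tag{4.1}$$

In (a), $\mathbf w=\mathbf 0$, so the integral of the lower bound against $dt/t$ diverges at infinity. Thus $m\equiv\infty$. (If $N=1$, then $L\equiv1$ and the same conclusion holds.)

In (b), the Case 3 bound in (3.4) still applies, since it uses only (3.3). The upper bound in (4.1) gives $m_1\le h\,c_p\|\mathbf w\|^{-p}E_{\mathbf g}R^p$. Under independence, the moment condition implies $E\xi_1^{-p/2}<\infty$. As $N-r\le p$, we get $Eh<\infty$, and the posterior is proper.

For the last claim, take $\xi_1=U^2$ with $U$ uniform on $(0,1)$, and take $\xi_2$ given $\xi_1$ uniform on $(1/\xi_1,2/\xi_1)$. Then $\xi_1\xi_2\ge1$, so the moment condition holds, and $t\ge1$ implies $\eta\ge1$. Integrating the lower bound in (4.1) over $t\ge1$ gives $m\ge c\,h$, with $c>0$ free of $(\xi_1,\xi_2)$. But $N-r\ge1$, so $Eh\ge EU^{-1}=\infty$. □

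## 5. SUMMARY AND FUTURE WORK

Once the surface is integrated out, Theorem 1 is a statement about one normal density. In Case 1, the residual bounds the marginal likelihood uniformly. In Cases 2 and 3, with nonconstant data, the range $\eta\ge1$ contributes at most a constant, and the range $\eta<1$ accounts for the two moment conditions.

The proof uses the lattice only through Fact 1, so it applies to any connected graph. It uses the distribution of $\mathbf g$ only through $\mathbf 1'\mathbf g=0$ and $Ee^{(N-1)\|\mathbf g\|}<\infty$. Theorem 1 therefore remains true when (2.3) is replaced by $\boldsymbol\gamma=\eta^{-1/2}\mathbf g$ for any fixed distribution with these two properties. We have not addressed whether the negative moment conditions are necessary. A natural next step is to determine, for a given dataset, how far they can be weakened.
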